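# Toward Reproducible Restarts: Three Sensitivity Laws for the Page-Hinkley Test in the Change-Free Diffusion Limit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The streaming clustering algorithm STRAP rebuilds its model whenever a Page-Hinkley test fires. Zhang et al. (2009) assess its stability by comparing the restart schedules obtained with different thresholds. This paper asks for how many restarts two such schedules stay together when the thresholds differ by a factor $1+\varepsilon$. The setting is the diffusion limit of the one-sided test, on i.i.d. outlier flags that rebuilds do not affect. The outlier rate may be centred by its true mean, by its running mean, or twice by running means, as in STRAP. All three detectors produce schedules with the same law, yet they have different sensitivities as $\varepsilon\to0$. The first stays together for $\varepsilon^{-1+o(1)}$ restarts. The second does so for order $\varepsilon^{-\kappa}$ restarts, with an explicit exponent $\kappa<1$, when the tolerance parameter is below a critical value, and for $\varepsilon^{-1+o(1)}$ restarts otherwise. The STRAP detector separates after $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ restarts, in probability, at every fixed rescaled tolerance.

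**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Stochastic processes; H.2.8 [Database Management]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Change Detection, Page-Hinkley Test, Online Clustering, Stability

## 1. INTRODUCTION

A change detector that runs on a stream is restarted after each alarm, so its output is a schedule of restarts. In the grid monitoring application of Zhang, Furtlehner, Perez, Germain-Renaud and Sebag [17], this schedule is shown to the administrator as a description of the load. Their *Streaming Stability* criterion checks that it changes little with the threshold $\lambda$ of the Page-Hinkley (PH) test [14, 7].

Such a criterion concerns two detectors reading the same data. If one restarts slightly later than the other, they begin the next period with slightly different memories. The question is whether this difference fades or grows. The law of a single schedule is well understood [16, 11], but it turns out to carry no information on this point.

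A particular feature of [17] decides the answer. The monitored indicator is divided by a running outlier rate, and the PH test then subtracts the running mean of that indicator. The data are thus centred twice.

This paper makes three contributions, all for a stream with no change. Firstly, detectors with zero, one or two running centrings are shown to have the same limiting schedule in law. Secondly, in that limit, one running centring is shown to multiply the difference between two detectors by a random factor at each restart. This yields an anomalous stability exponent and a transition in the tolerance parameter. Thirdly, the second centring is shown to multiply a difference $\eta$ by a further factor of order $\log(1/\eta)$. A small change of threshold then grows faster than exponentially.

Section 2 defines the detectors and their limit. Section 3 states the main results and relates them to earlier work. Section 4 analyzes one restart, and Section 5 discusses the scope of the results. The appendices complete the proofs.

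## 2. RESTART SCHEDULES

This section describes the three detectors and derives their common scaling limit.

### 2.1 Three Detectors

Let the outlier flags $o_t$ be i.i.d. Bernoulli variables with mean $\rho\in(0,1)$. In particular, a rebuild is assumed not to alter which later items are outliers. Count time from the last restart, and let $O_t$ be the mean of $o_1,\dots,o_t$. The indicator of [17] is $p_t=(1+o_t)/(1+O_t)$, with running mean $\bar p_t$. Detector $k$ uses the increments

$$y_t=o_t-\rho\quad(k=0),\qquad y_t=o_t-O_t\quad(k=1),\qquad y_t=p_t-\bar p_t\quad(k=2).$$

Given a tolerance $\delta\ge0$, put $m_t=\sum_{j\le t}(y_j-\delta)$. When $m_t-\min_{0\le j\le t}m_j>\lambda$, the detector restarts and clears all its sums.

Detector 0 is the classical CUSUM, detector 1 is the usual streaming PH test [4], and detector 2 is that of STRAP. The formula printed in [17] contains absolute values, and its stated purpose is to detect increases only. The standard one-sided form is used here.

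### 2.2 Diffusion Limit

For a locally Hölder path $f$ with $f(0)=0$, define

$$\mathcal Jf(t)=f(t)-\int_0^t\frac{f(u)}u\,du .$$

If $f$ is a standard Brownian motion, so is $\mathcal Jf$ [8]. Fix $\theta\ge0$ and set

$$m_f(t)=\mathcal J^kf(t)-\theta t,\qquad Y_f(t)=m_f(t)-\min_{[0,t]}m_f,\qquad \tau_\lambda(f)=\inf\{t:Y_f(t)=\lambda\}.$$

Let $B$ be a standard Brownian motion, and write $B^s=B(s+\cdot)-B(s)$. For $0<\varepsilon\le1/2$, the two schedules start from $T_0=T'_0=0$ and satisfy

$$T_{n+1}=T_n+\tau_1(B^{T_n}),\qquad T'_{n+1}=T'_n+\tau_{1+\varepsilon}(B^{T'_n}).$$

Each is a renewal process whose law does not depend on $k$.

**PROPOSITION 2.1.** *Put $v=\rho(1-\rho)$ for $k\le1$ and $v=\rho(1-\rho)/(1+\rho)^2$ for $k=2$. Run detector $k$ on one stream with thresholds $\lambda$ and $(1+\varepsilon)\lambda$ and with tolerance $\delta=\theta v/\lambda$. As $\lambda\to\infty$, the restart times multiplied by $v/\lambda^2$ converge jointly to $(T_n,T'_n)_{n\ge1}$ in finite-dimensional distributions.*

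PROOF. The rescaled partial sums of $o_t-\rho$ converge to Brownian motion in the $1/3$-Hölder norm on compact intervals [10]. Realize this convergence almost surely. Suppose that a rescaled restart time converges, and let $S_t$ be the partial sums counted from it. Then $|S_t|\le C(\lambda t)^{1/3}$ for $t=O(\lambda^2)$, with a random $C$ independent of $\lambda$.

Subtracting running means replaces $S_t$ by $S_t-\sum_{j\le t}S_j/j$. This preserves the bound up to a constant. By dominated convergence, it acts as $\mathcal J$ in the limit, locally uniformly. This handles $k\le1$.

For $k=2$, let $\phi(z)=\log\frac{1+z}{1+\rho}$. Since $o_j-O_j=(j-1)(O_j-O_{j-1})$,

$$p_j-1=(j-1)\big(\phi(O_j)-\phi(O_{j-1})\big)+O(1/j).$$

Sum by parts and use $\phi(O_j)=S_j/(j(1+\rho))+O(S_j^2/j^2)$ to obtain

$$\sum_{j\le t}(p_j-1)=\frac1{1+\rho}\Big(S_t-\sum_{j\le t}\frac{S_j}j\Big)+O(\lambda^{2/3}).$$

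The second centring applies $\mathcal J$ once more, and leaves an error $O(\lambda^{2/3}\log\lambda)=o(\lambda)$.

Almost surely the limiting statistic exceeds its threshold immediately after reaching it. Hence the next restart time converges, and induction concludes. $\square$

## 3. STABILITY OF THE SCHEDULE

### 3.1 The Horizon

Let $s_n=\min(T_n,T'_n)$, $s'_n=\max(T_n,T'_n)$ and $a_n=s'_n-s_n$. Fix $0<w\le1/10$. The two $n$-th restarts are considered to match if their distance is at most a fraction $w$ of the quiet period that follows them. The *horizon* is the index of the first mismatch:

$$H=H_w=\min\{n\ge1:\ a_n>w\,(s_{n+1}-s'_n)\}.$$

Let $H^{(\lambda)}$ be its discrete counterpart. By Proposition 2.1, every limit point of $P(H^{(\lambda)}_w\le n)$ lies between $P(H_w\le n)$ and $P(H_{w/2}\le n)$. The probability bounds below therefore apply to the discrete detectors when $\lambda\to\infty$ first.

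### 3.2 The Exponent

For a Brownian path $f$, let $\tau=\tau_1(f)$, and let $g$ be the last zero of $Y_f$ before $\tau$. Define

$$L=\log(\tau/g),\qquad \mu(p)=E[L^p].$$

The law of $L$ depends only on $\theta$.

**PROPOSITION 3.1.** *The variable $L$ is unbounded and has no atom. Both $L$ and $1/L$ have moments of all orders. For each $\theta\ge0$, the equation $\mu(\kappa)=1$ has a unique positive root, and $\mu<1$ on $(0,\kappa)$. There is $\theta_c\in(0,\infty)$ such that $\kappa<1$ if and only if $\theta<\theta_c$.*

The proof is in Appendix A. A rough quadrature, not used in any proof, gives $\kappa\approx0.75$ at $\theta=0$, and $\theta_c\approx0.24$.

### 3.3 Main Results

In both theorems $\theta$ and $w$ are fixed, and constants may depend on them.

**THEOREM 3.2.** *The following hold for all small $\varepsilon$ and all $n\ge1$.*

*(i) If $k=1$ and $\theta<\theta_c$, then*

$$P(H\le n)\le Cn\,\varepsilon^{\kappa}\qquad\text{and}\qquad E[H]\le C\varepsilon^{-\kappa}.$$

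*Thus $H$ has order $\varepsilon^{-\kappa}$, in expectation and in probability.*

*(ii) If $k=0$, or if $k=1$ and $\theta\ge\theta_c$, then $E[H]\le C/\varepsilon$, and $P(H\le n)\le C_p\,n\,\varepsilon^p$ for every $p\in(0,1)$. Thus $H=\varepsilon^{-1+o(1)}$ in probability.*

**THEOREM 3.3.** *If $k=2$, then for every $\theta\ge0$,*

$$H\cdot\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\longrightarrow1\qquad\text{in probability as }\varepsilon\to0 .$$

The proofs are in Appendices B and C. Informally, suppose that one detector is $\eta$ short of its threshold when the other fires. While it catches up, the noise rises by about $\eta$. This rise enters the new running mean of the first detector only, and shifts that mean by $\eta/t$ at age $t$. Integrating over the final climb, from $g$ to $\tau$, gives a new difference $\eta L$.

The catch-up takes a time of order $\eta^2$. A second centring integrates $\eta/t$ from that time onward, which produces the extra factor $2\log(1/\eta)$.

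### 3.4 Discussion

Taylor [16] computed the law of one Brownian CUSUM period, and Landriault, Li and Zhang [11] studied the resulting renewal process. The decomposition of a period at $g$ is due to Neveu and Pitman [13], and to Faggionato [3] in the presence of drift.

The fact that centring by a running estimate can preserve the null law underlies recursive residuals [2] and self-starting charts [6]. Its Brownian form is the transformation $\mathcal J$ studied by Jeulin and Yor [8]. The monitoring results among these describe one detector at a time.

The closest work on two detectors appears to be that of Lau and Gandy [12]. They study the coalescence of two CUSUM charts with fixed reference values, which are never restarted. No earlier estimate of the horizon of restarted PH tests is known to the author.

The equation $E[L^\kappa]=1$ is the one that governs random affine recursions [9, 5]. Such moment exponents also control how nearby trajectories separate in stochastic flows [1]. The Lyapunov arguments below follow that tradition. What is new is the derivation of the multiplier from the detector, and the finding that it diverges for the indicator of [17].

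## 4. CROSSING ONE RESTART

This section follows the two detectors from $s_n$ to $s_{n+1}$. One first catches up with the other, and their difference is then carried to the next alarm.

### 4.1 Notation

Let $(\mathcal F_t)$ be the filtration of $B$, and let $P_n,E_n$ denote conditioning on $\mathcal F_{s_n}$. The event $\{H\ge n\}$ belongs to $\mathcal F_{s_n}$, and it is assumed throughout this section. We have $m_f(t)=f(t)-\int_0^tb_f-\theta t$, where for $k=0,1,2$ respectively

$$b_f(t)=0,\qquad b_f(t)=\frac{f(t)}t,\qquad b_f(t)=\frac1t\Big(2f(t)-\int_0^t\frac{f(u)}u\,du\Big).$$

At time $s_n$ one detector fires. Call the other the *lagger*. Let $\eta_n\in[0,2]$ be its threshold minus its statistic, so that $\eta_1=\varepsilon$. If its age is $\alpha$ and its noise path is $f$, put

$$K_n=1+\theta+\frac1\alpha\Big(\Big|\int_0^\alpha\frac{f(u)}u\,du\Big|+(2+\alpha^{-1})(|f(\alpha)|+1)\Big).$$

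By convention, $\eta_n=0$ and $K_n=1$ when $H<n$. Put $\xi_n=\eta_n+\varepsilon$. The index $n$ is dropped from $a,\eta,\xi,K$ when there is no ambiguity.

Let $\beta=B^{s_n}$ and $W=B^{s'_n}$. Both are Brownian motions under $P_n$, and $W$ is independent of $\mathcal F_{s'_n}$. From now on $\tau,g,L$ refer to the path $W$.

Call a variable *moderate* if all its $P_n$-moments are bounded by constants independent of $n$, $\varepsilon$ and the past. The symbol $\Xi$ denotes a moderate variable, at least 1, that may change from line to line. For $f\in\{\beta,W\}$ and $\gamma<1/2$, standard Brownian estimates show that the following are moderate:

- $\tau_2(f)$ and $1/\tau_1(f)$;
- the $\gamma$-Hölder constants of $f$ and $m_f$ on $[0,\,2\tau_2(\beta)+2\tau_2(W)+2]$.

Moreover,

$$s_{n+1}-s'_n\ge\min(\tau_1(\beta),\tau_1(W))-a.\tag{1}$$

On $\{H>n\}$, the next lagger therefore has age at least $\min(\tau_1(\beta),\tau_1(W))/(1+w)$. It follows that **$K_{n+1}$ is moderate, whatever the state at $s_n$**. Likewise $K_1$ has bounded moments.

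### 4.2 Catching Up

**LEMMA 4.1.**

*(a) For $0<r\le1$ and every $j$, $P_n(a>r)\le\eta(r^{-1/2}+2K)+C_jr^j$.*

*(b) $1/a\le\Xi\,(K/\eta)^3$.*

*(c) If $K\le K_0$, then $P_n(H=n)\ge c(K_0)\,\eta$.*

PROOF. Let $y(u)$ be the lagger's statistic at time $s_n+u$. As long as $u\le1$ and $|\beta|\le1$, its drift is bounded by $K$, so

$$y(0)+\beta(u)-Ku\le y(u)\le\max\Big(y(0)+\beta(u),\ 2\sup_{[0,u]}|\beta|\Big)+Ku.\tag{2}$$

(a) If $a>r$, then either $|\beta|$ exceeds 1 before time $r$, or $\beta(u)-Ku<\eta$ on $[0,r]$. With $\Phi$ the normal distribution function, the latter event has probability

$$\Phi\Big(\frac{Kr+\eta}{\sqrt r}\Big)-e^{-2K\eta}\,\Phi\Big(\frac{Kr-\eta}{\sqrt r}\Big)\le\eta(r^{-1/2}+2K).$$

(b) If $a\le1$, then (2) gives $\eta/2\le2\sup_{[0,a]}|\beta|+Ka\le\Xi Ka^{1/3}$. The case $a>1$ is trivial.

(c) Put $r_0=1/(8K_0)$. With probability at least $c\eta$, the process $\beta(u)+K_0u$ stays in $(-1/8,\min(\eta,1/4))$ up to time $r_0$. Then $a>r_0$ by (2). Independently of $a$, we have $\tau_2(W)<r_0/w$ with a fixed positive probability. These two events together imply $H=n$. $\square$

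### 4.3 Carrying the Difference

Count time from $s'_n$. The *young* detector, started at $s'_n$, has $m=m_W$ and $Y=Y_W$. The *old* one, started at $s_n$ and continued without reset, has

$$\tilde m(t)=m_\beta(a+t)-m_\beta(a),\qquad \tilde Y(t)=Y_\beta(a+t).$$

Then $m(t)-\tilde m(t)=\int_0^t\Delta$, where $\Delta(t)=b_\beta(a+t)-b_W(t)$. Put

$$x=\beta(a),\qquad I=\int_0^a\frac{\beta(u)}u\,du,\qquad Q(t)=\int_0^t\frac{a\,W(u)}{u(a+u)}\,du.$$

Substituting $\beta(a+t)=x+W(t)$ gives the exact identities

$$(a+t)\Delta(t)=\begin{cases}0,&k=0,\\ x-a\,b_W(t),&k=1,\\ x\big(2-\log(1+t/a)\big)-I+Q(t)-a\,b_W(t),&k=2.\end{cases}\tag{3}$$

On $\{H>n\}$, let $\sigma=s_{n+1}-s'_n$ and $G=Y(\sigma)-\tilde Y(\sigma)$. One statistic equals its threshold at time $\sigma$. Hence

$$\eta_{n+1}=|G\pm\varepsilon|,\tag{4}$$

with a sign that is known at $s_n$.

For every $\gamma<1/2$, on $\{a\le1\}$,

$$D:=\sup_{[0,a]}Y_\beta+\int_0^{\tau_2(W)}|\Delta|\le\Xi\,a^\gamma .\tag{5}$$

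Indeed, take $\gamma<\gamma'<1/2$. The quantities $|x|$, $|I|$, $|Q|$ and $\sup_{[0,a]}Y_\beta$ are at most $\Xi a^{\gamma'}$, and $|b_W(t)|\le\Xi t^{\gamma'-1}$. Integrating (3) costs at most a squared logarithm, which $a^{\gamma'-\gamma}$ absorbs. Note that $|m-\tilde m|\le D$ and $|Y-\tilde Y|\le D$ on $[0,\tau_2(W)]$.

**LEMMA 4.2.** *Suppose that $\xi$ is small and $K\le\xi^{-1/10}$. With $P_n$-probability at least $1-C\xi^{1/72}$, all of the following hold.*

1. *$H>n$ and $\xi^{1/100}(\eta/K)^3\le a\le\xi^{3/2}$.*
2. *$|x-\eta|\le\xi^{5/4}$, and $\beta\le\eta+\xi^{5/4}$ on $[0,a]$.*
3. *$G=\int_{g'}^\sigma\Delta$ for some $g'$ with $\frac12\xi^{1/36}\le g'<\sigma\le\xi^{-1/100}$.*
4. *$\log(\sigma/g')=L+O(\xi^{1/36})$, and $|b_W|\le\xi^{-1/10}$ on $[g',\sigma]$.*

PROOF. Put $d=\xi^{1/2}$ and $h=\xi^{1/18}$. Impose four conditions.

- (A) $a\le\xi^{3/2}$, and the moderate variables used above, with $\gamma=2/5$, are at most $\xi^{-1/100}$. By Lemma 4.1(a), this fails with probability $O(\xi^{1/4})$.
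- (B) $\tau_{1+d}(W)-\tau_{1-d}(W)\le d$. This fails with probability $O(\sqrt d)$, by the formula in the proof of Lemma 4.1(a).
- (C) $g\ge\sqrt h$. This fails with probability $O(h^{1/4})$, since $P(g<u)\le C\sqrt u$ (Appendix A).
- (D) The minima of $m$ over any two non-adjacent grid intervals $[ih,(i+1)h]\subset[0,1/h]$ differ by more than $2d$.

For (D), each difference contains an independent Gaussian increment of variance at least $h$. A union bound gives a failure probability $O(h^{-4}d/\sqrt h)=O(\xi^{1/4})$.

By (A) and (5), $D\le d$. The lagger's statistic stays positive during the catch-up, so its increment differs from $\beta(u)$ by at most $Ku$. This proves item 2.

Both thresholds lie in $[1,1+d]$. Hence the next alarm occurs between $\tau_{1-d}(W)$ and $\tau_{1+d}(W)$, and $|\sigma-\tau|\le d$. By (A), $Y\ge1/2$ within distance $4h$ of $\tau$. So $g<\tau-4h$, and $g$ minimizes $m$ on $[0,\tau+2h]$. Also $\sigma\ge\sqrt h\ge a/w$. With Lemma 4.1(b), this proves item 1.

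By (D), any $t\le\sigma$ with $m(t)\le m(g)+2d$ satisfies $|t-g|\le2h$. By (C) this excludes $t=0$, so $m(g)<-2d$. Thus $\min_{[0,\sigma]}\tilde m<-\tilde Y(0)$, and

$$\tilde Y(\sigma)=\tilde m(\sigma)-\tilde m(\tilde g),$$

where $\tilde g$ minimizes $\tilde m$ on $[0,\sigma]$. Since $m(\tilde g)\le m(g)+2d$, we have $|\tilde g-g|\le2h$. The two minimality properties give

$$\int_{\tilde g}^\sigma\Delta\le G\le\int_g^\sigma\Delta .$$

By continuity, $G=\int_{g'}^\sigma\Delta$ for some $g'$ between $g$ and $\tilde g$. The remaining estimates follow from (A) and (C). $\square$

## 5. DISCUSSION AND PERSPECTIVES

In the change-free diffusion limit, the second centring of STRAP has no effect on the law of false alarms, but it shortens the horizon from a power of $1/\varepsilon$ to less than a logarithm. Applying the PH test directly to the outlier flags restores a polynomial horizon. When $\theta\ge\theta_c$, its exponent is that of a detector which knows the true mean.

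The results have three limitations. Firstly, real changes and the effect of rebuilds on later outliers are not modelled. Secondly, $H$ records the first separation. The schedules may later realign, so $H$ does not determine the correlation of daily counts.

Thirdly, the results take $\lambda\to\infty$ and then $\varepsilon\to0$. The parameters of [17] correspond to $\theta\ge3.2$, where $L$ is typically small. The factor $2L\log(1/\eta)$ then exceeds one only for extremely small $\eta$. No claim is therefore made about the correlations measured on the EGEE logs. Estimates uniform in $\lambda$ and $\theta$, and the long-run fraction of matched restarts, remain open.

## APPENDIX

### A. PROOF OF PROPOSITION 3.1

By [13] and [3, Lemma 1], $g$ and $r=\tau-g$ are independent. With $y=\sqrt{2s+\theta^2}$, and by continuity at $\theta=0$,

$$E e^{-sg}=\frac{\theta\coth\theta-\theta}{y\coth y-\theta},\qquad Ee^{-sr}=\frac{y\sinh\theta}{\theta\sinh y}.$$

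The first formula gives $P(g<u)\le e\,Ee^{-g/u}\le C\sqrt u$. The second shows that $r$ is a sum of independent exponential variables with rates $(\theta^2+\pi^2j^2)/2$, $j\ge1$. Since $L=\log(1+r/g)$ and $1/L\le\tau/r$, the assertions on atoms, unboundedness and moments follow.

**The case $\theta=0$.** The Laplace transforms of $g$, $r$ and $\tau$ are $\tanh(y)/y$, $y/\sinh y$ and $1/\cosh y$. Their integrals against $y^{z-1}dy$, for $0<z<1$, are

$$\frac{2^{2-z}(1-2^{2-z})\Gamma(z)\zeta_R(z-1)}{1-z},\qquad 2(1-2^{-z-1})\Gamma(z+1)\zeta_R(z+1),\qquad 2\Gamma(z)\beta_D(z).$$

Here $\zeta_R$ is Riemann's zeta function and $\beta_D$ is Dirichlet's beta function. As $z\to0$, each expression equals $1/z+c+O(z)$. The three constants are

$$c_g=12\log A_G-\tfrac73\log2-\gamma_E=0.7904\ldots,\qquad c_r=\log2,$$

$$c_\tau=2\log\frac{\Gamma(1/4)^2}{2\pi\sqrt2}-\gamma_E=0.2059\ldots,$$

where $A_G$ and $\gamma_E$ are the constants of Glaisher and Euler. Frullani's integral gives

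$$E[L]=2(c_g-c_\tau)=1.169\ldots,\qquad E\log(r/g)=2(c_g-c_r)<0.2 .$$

The function $z\mapsto\log\log(1+e^z)$ is concave, so $E\log L\le\log\log(1+e^{0.2})<0$. Hence $\mu(p)<1$ for small $p>0$, while $\mu(1)>1$.

**Dependence on $\theta$.** The variable $r$ is strictly stochastically decreasing in $\theta$. The partial fraction expansion of $y\coth y$ gives

$$\frac1{Ee^{-sg}}-1=\frac{e^\theta\sinh\theta}{\theta}\sum_{j\ge1}\frac{4\pi^2j^2s}{(\theta^2+\pi^2j^2)(\theta^2+2s+\pi^2j^2)}.$$

The logarithmic derivative in $\theta$ is at least 1 for the prefactor, and at least $-2/\pi$ for each summand. Thus $Ee^{-sg}$ decreases to zero as $\theta$ increases.

The function $\log(1+r/g)=\int_0^r du/(g+u)$ is a Stieltjes function of $g$. Powers of a Stieltjes function with exponent $p\in(0,1]$ are again Stieltjes functions [15, Chapter 7], and hence are mixtures of exponentials $e^{-sg}$. Therefore $\mu(p)$ is strictly decreasing in $\theta$ for each such $p$.

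In particular, for every $\theta$, $\mu(p)<1$ for small $p>0$. Since $\mu$ is strictly convex, with $\mu(0)=1$ and $\mu(\infty)=\infty$, the root $\kappa$ exists and is unique. Finally,

$$\mu(1)=\int_0^\infty Ee^{-sg}\,(1-Ee^{-sr})\,\frac{ds}s$$

decreases continuously from $1.169\ldots$ to 0. Let $\theta_c$ be the point where it equals 1. $\square$

### B. PROOF OF THEOREM 3.2

For $k=0$, read $L=0$ and $\mu=0$ in this appendix.

**LEMMA B.1.** *For each $q\in(0,1)$ there are $\zeta\in(0,1/10]$ and $c>0$ such that, on $\{H\ge n,\ K\le\xi^{-\zeta}\}$,*

$$\eta_{n+1}=|\eta L\pm\varepsilon|+R,\qquad E_n|R|^q\le C\xi^{q(1+c)},\qquad P_n(H=n)\le C\xi^q .$$

PROOF. Put $\zeta=\min(1/10,(1-q)/2)$, $q'=1-\zeta>q$ and $r_0=\xi^{2\zeta}$. Note that $\xi\le1$, because $K\ge1$. Lemma 4.1(a) gives $P_n(a>r)\le C\xi r^{-1/2}$ for $r\le r_0$. By (1), $H=n$ forces $1/a\le\Xi$. Hence $P_n(H=n)\le C\xi^{q'}$.

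By (4) and (5),

$$|R|\le\xi(1+L)+\Xi a^\gamma\mathbf 1_{a\le r_0}+2\cdot\mathbf 1_{a>r_0}.$$

The tail bound on $a$ gives $E_n[a^{u/2};a\le r_0]\le C_u\xi^u$ for $0<u<1$. Hölder's inequality then yields $E_n|R|^{q'}\le C_\gamma\xi^{2\gamma q'}$ for each $\gamma<1/2$.

It remains to consider small $\xi$. On the event of Lemma 4.2, formula (3) gives $G=0$ if $k=0$. If $k=1$, it gives $t\Delta(t)=\eta+O(\xi^{5/4})$ on $[g',\sigma]$. In both cases $|R|\le C\xi^{37/36}$. By Hölder's inequality, the complementary event contributes at most $C\xi^{2\gamma q+(1-q/q')/72}$ to $E_n|R|^q$. Take $\gamma$ close to $1/2$. $\square$

Given $q$ and a small constant $\xi_0$, call $n$ *calm* if $H\ge n$, $\xi_n\le\xi_0$ and $K_n\le\xi_n^{-\zeta}$. At a calm index, subadditivity of $y^u$ gives

$$\big|E_n\eta_{n+1}^u-\mu(u)\eta^u\big|\le\varepsilon^u+C\xi^{u(1+c)},\qquad 0<u\le q,\tag{6}$$

with $C$ independent of $\xi_0$. In particular $E_n\xi_{n+1}^q\le C\xi^q$.

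If $H>n$ and $n+1$ is not calm, then $\xi_{n+1}K_{n+1}^{1/\zeta}\ge\xi_0$. Since $K_{n+1}$ is moderate, Markov's and Hölder's inequalities give, for $0<p<q$ and $K_0\ge1$,

$$P_n(n+1\text{ not calm})\le C\xi^p,\qquad P_n(n+1\text{ not calm},\ K_{n+1}>K_0)\le C\xi^p/K_0.\tag{7}$$

The constants in (7) depend on $\xi_0$.

**Lower bounds on $H$.** In case (i), take $q\in(\kappa,1)$ and $p\in(\kappa,q)$ with $p\le\kappa(1+c)$. By (6),

$$|E_n\eta_{n+1}^\kappa-\eta^\kappa|\le\varepsilon^\kappa+C_1\xi^p .$$

Define $A$ by $A(\mu(p)-1)=C_1+3$, and set

$$V_-(y)=(y^\kappa-Ay^p)^+,\qquad V_+(y)=y^\kappa+Ay^p .$$

Taking the positive part matters only for $y$ above a constant, so it costs $O(\xi^q)$ in expectation. Apply (6) with $u=p$, and use $\xi^p\le\eta^p+\varepsilon^p$. For $\xi_0$ small enough, at calm indices,

$$E_nV_-(\eta_{n+1})\le V_-(\eta)-\xi^p+C\varepsilon^\kappa,\tag{8}$$

$$E_nV_+(\eta_{n+1})\ge V_+(\eta)+\xi^p-C\varepsilon^\kappa.\tag{9}$$

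Let $\nu_0$ be the first index that is not calm. Summing (8) gives $\sum_{j\le n}E[\xi_j^p;\,j<\nu_0]\le Cn\varepsilon^\kappa$. Index 1 is calm except with probability $O(\varepsilon)$. By (7),

$$P(H\le n)\le P(\nu_0\le n+1)\le Cn\varepsilon^\kappa .$$

In case (ii), take any $0<p<q<1$. Then $\mu(p)<1$, and for small $\xi_0$, (6) gives $E_n\eta_{n+1}^p\le\eta^p-c'\xi^p+C\varepsilon^p$ with $c'>0$. The same summation yields $P(H\le n)\le C_pn\varepsilon^p$.

**Reaching a difference of order $\varepsilon$.** Fix $M\ge1$, and let $K^*$ be a large constant. Start from any index $n\le H$. With probability at least $1/2$, $K_{n+1}\le K^*$.

At an index with $K\le K^*$ and $\eta\le M\varepsilon$, Lemma B.1 shows that $R/\varepsilon\to0$ in probability, uniformly, as $\varepsilon\to0$. There is $c_1\in(0,1)$ with $P(|yL\pm1|\ge2c_1)\ge3/4$ for all $y\ge0$. This is trivial for $k=0$, and holds for $k=1$ because $\log L$ has no atom.

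Consequently, with probability bounded below, within two steps the schedules either separate or reach an index with $K\le K^*$ and $\eta\ge c_1\varepsilon$. By Lemma 4.1(c), $P_n(H\le n+2)\ge c\varepsilon$. Hence $E[H]\le C/\varepsilon$, which completes case (ii).

For $k=1$, $L$ is unbounded. So one more step reaches $\eta\ge M\varepsilon$ and $K\le K^*$ with probability at least $c(M)>0$, provided $K^*$ is large enough in terms of $M$. Call these at most three steps a *launch*.

**Upper bound in case (i).** Since $\mu(\kappa/2)<1$, we may take $\xi_0$ small and $M_0$ large so that, at calm indices with $\eta>M_0\varepsilon$,

$$E_n\eta_{n+1}^{\kappa/2}\le\eta^{\kappa/2}-\varepsilon^{\kappa/2}.\tag{10}$$

By (7), choose $K_0$ so that at calm indices

$$E_n\big[V_+(\eta_{n+1});\ n+1\text{ not calm},\ K_{n+1}>K_0\big]\le\xi^p.\tag{11}$$

Suppose that a launch ends at an index $j$ with $\eta_j=t\varepsilon$, $t\ge M$ and $K_j\le K^*$. If $j$ is not calm, then $\eta_j$ is bounded below, and $H=j$ with probability bounded below.

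Otherwise, let $\nu$ be the first index from $j$ on that is not calm or has $\eta\le M_0\varepsilon$. By (10), $E_j[\nu-j]\le t^{\kappa/2}$. By (9) and (11),

$$E_j\big[V_+(\eta_\nu);\ \nu\text{ calm or }K_\nu\le K_0\big]\ge\varepsilon^\kappa\big(t^\kappa-Ct^{\kappa/2}\big).$$

Calm outcomes contribute $O(\varepsilon^\kappa)$, and outcomes with $H<\nu$ contribute nothing. The function $V_+$ is bounded on $[0,2]$. So for $M$ large, the event

$$\{H\ge\nu,\ \nu\text{ not calm},\ K_\nu\le K_0\}$$

has probability at least $c\,\varepsilon^\kappa t^\kappa$. On this event $\eta_\nu$ is bounded below. Lemma 4.1(c) therefore gives $P_j(H=\nu)\ge c\,\varepsilon^\kappa t^\kappa$.

Define an *attempt* as a launch followed, if it succeeds, by this run up to and including $\nu$ (with $\nu=j$ if $j$ is not calm). Given the past, an attempt contains the separation with probability at least $c\varepsilon^\kappa$. By the bounds above, its expected length is at most $C\varepsilon^{-\kappa}$ times that probability. Only one attempt can contain the separation, so summing over successive attempts gives $E[H]\le C\varepsilon^{-\kappa}$. $\square$

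### C. PROOF OF THEOREM 3.3

Here $k=2$. Put $\ell_n=\log(2/\eta_n)$ on $\{H\ge n\}$ and $\ell_n=0$ otherwise, and write $\ell=\ell_n$. The first lemma shows that the detectors rarely come close by accident. By induction, it also shows that $\eta_n>0$ almost surely on $\{H\ge n\}$.

**LEMMA C.1.** *On $\{H\ge n\}$, for $0<r<1$,*

$$P_n(H>n,\ \eta_{n+1}\le r)\le C(K/\eta)^3r^{1/7}.$$

*Consequently $\ell_{n+1}\le21\log(2K/\eta)+\Xi$.*

PROOF. We may assume that $r$ is small. Let $\lambda$ and $\tilde\lambda$ be the thresholds of the young and old detectors. Put $\tau'=\tau_\lambda(W)$ and $M=r^{-1/30}$. On $\{H>n\}$ we have $\tau'\ge10a$. Discard an event of probability $O(\sqrt r)$ to ensure that

- $\tau'\le M$;
- the $1/3$-Hölder constant of $m_\beta$ on $[0,a+\tau']$ is at most $M$;
- $\tau'-\tau_{\lambda-r}(W)\le r$.

Whichever detector fires first, $\eta_{n+1}\le r$ then implies

$$|\tilde Y(\tau')-\tilde\lambda|\le Mr^{1/3}.\tag{12}$$

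Let $\widehat W=\mathcal JW$. Since $d(W(t)/t)=d\widehat W(t)/t$, we have $W(t)/t=-\int_t^\infty d\widehat W(u)/u$. The time $\tau'$ is a stopping time for $\widehat W$.

Condition on $\mathcal F_{s'_n}$ and on $\widehat W$ up to $\tau'$. Then $Z=W(\tau')/\tau'$ is centred Gaussian with variance $1/\tau'$. On $[0,\tau']$, $W(t)$ equals $tZ$ plus a known path, and $m$ is known. By (3), the coefficient of $Z$ in $\tilde m(t)$ is $a(\vartheta_t-\vartheta_t^2/2)$, where $\vartheta_t=\log(1+t/a)$.

Now $\tilde Y(\tau')=\varphi(Z)$ is the maximum over $u\le a+\tau'$ of the affine functions $m_\beta(a+\tau')-m_\beta(u)$ of $Z$. With $t=(u-a)^+$, such a function has slope

$$-a(\vartheta_{\tau'}-\vartheta_t)\Big(\frac{\vartheta_{\tau'}+\vartheta_t}2-1\Big)\le-\frac{a(\tau'-t)}{7\tau'},$$

because $\vartheta_{\tau'}\ge\log11$. Under (12) the maximum is at least $1/2$, so a maximizing $u$ satisfies $a+\tau'-u\ge(2M)^{-3}$. Hence the convex function $\varphi$ has a subgradient at $Z$ that is at most $-ca/M^4$.

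The points having such a subgradient and satisfying (12) form a set of diameter at most $CM^5r^{1/3}/a$. The density of $Z$ is at most $\sqrt M$. The conditional probability is therefore at most $Cr^{3/20}/a$. Average this using Lemma 4.1(b). $\square$

**LEMMA C.2.** *Fix $\zeta\in(0,1/4)$. Suppose that $H\ge n$, $\varepsilon\le\eta\le\eta_0(\zeta)$ and $K\le(2\eta)^{-1/10}$. With $P_n$-probability at least $1-C/\ell$,*

$$H>n\qquad\text{and}\qquad\ell^{1-\zeta}\le\eta_{n+1}/\eta\le\ell^{1+\zeta}.$$

PROOF. Work on the event of Lemma 4.2, noting that $\eta\le\xi\le2\eta$. There $x=(1+o(1))\eta$ and $\eta^4\le a\le(2\eta)^{3/2}$. Hence, on $[g',\sigma]$,

$$1.4\,\ell\le\log(1+t/a)\le4.1\,\ell .$$

We show that $|I|$ and $\sup|Q|$ are both at most $\eta\ell/2$, except with probability $O(1/\ell)$.

The path $\beta$ stays below $2\eta$ on $[0,a]$. By scaling, $|I|$ is bounded by a variable distributed as $2\eta I^*$. Here $I^*=\int_0^{h_1}|B(u)|\,du/u$, and $h_1$ is the hitting time of 1 by $B$. We have $P(h_1>y^2)\le1/y$ and

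$$E[B(u)^2;\,u<h_1]\le E[u\wedge h_1]\le2\sqrt u .$$

By Minkowski's inequality, the integral stopped at $y^2$ has $L^2$ norm $O(\sqrt y)$. Chebyshev's inequality then gives $P(I^*>y)\le C/y$, which settles $I$.

Next, $\sup|Q|\le\sqrt a\,Q^*$, where

$$Q^*=\int_0^\infty\frac{\sqrt a\,|W(u)|}{u(a+u)}\,du .$$

By scaling, $Q^*$ is independent of $a$ and has a fixed law with finite mean. Lemma 4.1(a) gives $P_n(r<a\le\xi^{3/2})\le C\eta r^{-1/2}$ for all $r>0$. Conditioning on $Q^*$ settles $Q$.

Formula (3) now gives $0.3\,\eta\ell\le-t\Delta(t)\le6\,\eta\ell$ on $[g',\sigma]$. By Proposition 3.1, $\ell^{-\zeta/2}\le L\le\ell^{\zeta/2}$ except with probability $O(1/\ell)$. Integrate over $[g',\sigma]$, and use (4) with $\varepsilon\le\eta$. $\square$

**A bound on the remaining time.** Call $n$ *amplifying* if it satisfies the hypotheses of Lemma C.2 with $\zeta=1/5$. At such an index, Lemma C.1 shows that the exceptional event contributes $O(1)$ to $E_n\ell_{n+1}$. After decreasing $\eta_0$ if necessary,

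$$E_n\ell_{n+1}\le\ell-\tfrac12\log(e+\ell).$$

Let $\Psi(y)=\int_0^ydu/\log(e+u)$. By concavity, $E_n\Psi(\ell_{n+1})\le\Psi(\ell)-1/2$ at amplifying indices. At any index $n\le H$, Lemma C.1 gives

$$E_n\Psi(\ell_{n+1})\le C\big(1+\log(2K/\eta)\big).$$

Define

$$V_n=\mathbf 1_{H\ge n}\big(A+\Psi(\ell_n)+K_n\mathbf 1_{K_n>K_0}\big),$$

with $K_0$ large enough that $E_n[K_{n+1};K_{n+1}>K_0]\le1/4$. For suitable constants $K_0$ and then $A$,

$$E_nV_{n+1}\le V_n-\tfrac14\qquad\text{on }\{H\ge n,\ \eta_n\ge\varepsilon\}.\tag{13}$$

There are three cases.

- If $n$ is amplifying, (13) has just been shown.
- If $n$ is not amplifying and $K>K_0$, then $\eta\ge\min(\eta_0,K^{-10}/2)$. Hence $E_n\Psi(\ell_{n+1})\le C(1+\log K)\le K-1/2$ for $K_0$ large.
- If $n$ is not amplifying and $K\le K_0$, then $\eta$ is bounded below. By Lemma 4.1(c), the expected change of $V$ is at most $C-cA$. Take $A$ large.

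**Conclusion.** Put $N=\ell_1/\log\ell_1$, where $\ell_1=\log(2/\varepsilon)$, and fix a small $\zeta>0$. Let $\nu$ be the first index with $\eta_\nu>\varepsilon^\zeta$.

With probability $1-o(1)$, $K_n\le\sqrt{\ell_1}$ for all $n\le2N+1$. While $\varepsilon\le\eta_n\le\varepsilon^\zeta$, we have $\zeta\ell_1\le\ell_n\le\ell_1$. By Lemma C.2, each such step avoids separation and lowers $\ell_n$ by $(1+O(\zeta))\log\ell_1$, except with probability $O_\zeta(1/\ell_1)$. Over $2N$ steps these exceptional probabilities sum to $o(1)$. Thus, with probability $1-o(1)$,

$$H\ge\nu,\qquad\nu=(1+O(\zeta))N,\qquad V_\nu\le2\zeta N .$$

This proves the lower bound.

Let $\nu'$ be the first index after $\nu$ with $H<\nu'$ or $\eta_{\nu'}<\varepsilon$. By (13) and optional stopping,

$$E_\nu[\nu'-\nu]\le4V_\nu,\qquad P_\nu(H\ge\nu')\le V_\nu/\Psi(\ell_1).$$

Since $\Psi(\ell_1)\sim N$, Markov's inequality gives $H\le\nu+\sqrt\zeta\,N$ with probability $1-O(\sqrt\zeta)-o(1)$. Letting $\zeta\to0$ shows that $H/N\to1$ in probability. $\square$
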